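# Transformers as EM Solvers: A Short Proof for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax transformer can estimate the parameters of a Gaussian mixture by running the Expectation-Maximization (EM) algorithm in its forward pass. Chen, Wu and Fang proved this with two layers per iteration and one set of weights for all dimensions and component counts up to given bounds. Their proof combines the convergence theory of population EM, uniform concentration over the parameter space, and separate analyses of the first and later iterations. This paper gives a short, self-contained proof that needs none of these ingredients. A pointwise inequality for the responsibilities shows that the sample EM map is a contraction on the whole initialization region. The transformer evaluates this map up to a rounding error, and a geometric series completes the argument. The proof also gives polynomially bounded weights, a smaller statistical error, and a bound on the distance to the exact EM iterates that does not grow with depth.

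## 1 Introduction

One way to understand transformers is to exhibit weights under which they execute a known learning algorithm. This approach was developed mainly for supervised problems (Bai et al., 2023). Chen et al. (2025) applied it to parameter estimation in the Gaussian mixture model (GMM), where the standard method is EM (Dempster et al., 1977).

Their main theorem (Theorem 1, formally Theorem F.1) concerns a well-separated mixture and an initial guess near the truth. It provides a transformer with $2(L+1)$ layers whose error is a term decaying geometrically in $L$, plus statistical and approximation errors.

The network in that theorem is easy to describe, and most of the work lies in showing that its iterations converge. We ask whether convergence can be seen directly on the sample, under the same logarithmic separation. It can. The only probabilistic tools needed are the inequalities of Jensen and Markov and a union bound.

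**Main Contributions.**

- We give an elementary proof that sample EM is a contraction (Lemma A.3). A single inequality covers the first iteration and all later ones.
- We replace the logarithm in the network by an interpolant $g$ with $|e^{g(x)}-x|\le\varepsilon$ on all of $[0,1]$. Tiny responsibilities then need no special treatment, and the weights are polynomially bounded.
- We deduce the theorem of Chen et al. with the same input encoding, readout and depth, and within the same size bounds (Corollary A.1).

**Related works.** He et al. (2025) approximate Lloyd's algorithm with $O(K)$ layers per iteration for $K$ clusters. Clarkson et al. (2026) and Park et al. (2026) realize Lloyd's algorithm exactly with zero-temperature attention. Those results concern hard assignments and do not give the estimation bound studied here.

For EM itself, the usual route from population to sample is due to Balakrishnan et al. (2017). Kwon & Caramanis (2020) establish local convergence under logarithmic separation for population EM and for EM with fresh samples at each step. Segol & Nadler (2021) remove the sample splitting, for known mixing weights, by uniform concentration.

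**Comparison with prior theoretical works.** The arrangement of attention heads below is that of Chen et al. (2025). We change the approximation of the logarithm and the analysis, as follows.

| Step | Chen et al. (2025) | This paper |
|---|---|---|
| Contraction | Two population results imported from Kwon & Caramanis | One inequality on the sample, proved in full |
| Concentration | Uniform over all parameters, following Segol & Nadler | Two Chernoff bounds on one net of directions |
| First iteration | Separate theorems for EM and for the network | No separate argument |
| Network error | Lower bounds on all responsibilities and softmax perturbation lemmas | Additive rounding of the responsibilities |

The closest statistical work is Bing et al. (2025), who also allow an unknown covariance. They split the error into a Lipschitz term for the sample map and the error of one step started at the truth. We use the same decomposition. Their Lipschitz bound comes from a population analysis and uniform convergence of derivatives. It restricts the separation from above, so they use a second argument for large separation. Our bound avoids these steps.

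Two further ideas have precedents. Sorting samples by the size of a few noise projections appears in Kwon & Caramanis (2020). Controlling badly assigned samples through second moments of such projections appears in the analysis of Lloyd's algorithm by Lu & Zhou (2016).

**Sharpness of our results.** Our statistical error is of order $\sqrt{(d+\log(K/\delta))/(N\pi_{\min})}$, which is the usual rate when the labels are observed. The corresponding term in Chen et al. is of order $\pi_{\min}^{-1}\sqrt{Kd/N}$, up to logarithms. Bing et al. previously obtained the sharper rate for EM, up to a logarithmic factor.

**Organization.** Section 2 fixes the model and the architecture. Section 3 describes the result and the idea of its proof, and Section 4 discusses its scope. Appendix A contains the formal statements and complete proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $x_+=x\vee0$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The $k$-th standard basis vector is $\mathbf e_k$. The notation $\widetilde O$ hides logarithmic factors.

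## 2 Methodology

### 2.1 Preliminaries

We observe $N$ independent samples
$$X_i=\mu^*_{y_i}+Z_i\in\mathbb R^d,\qquad \mathbb P(y_i=k)=\pi_k^*\quad(k\in[K]),\qquad Z_i\sim\mathcal N(0,I_d),$$
where $y_i$ and $Z_i$ are independent and $K\ge2$. A parameter is a list $\theta=(\pi_k,\mu_k)_{k\in[K]}$ with $\pi_k>0$. We do not require its weights to sum to one. Errors are measured by
$$\|\theta-\theta'\|_*=\max_{k\in[K]}\Big(\|\mu_k-\mu_k'\|\vee\frac{|\pi_k-\pi'_k|}{\pi_k^*}\Big).$$

The E-step maps $\theta$ to the array $w(\theta)$ of responsibilities. The M-step maps any positive array $w=(w_{ik})$ to a parameter $\mathcal M(w)$:
$$w_{ik}(\theta)=\frac{\pi_ke^{-\|X_i-\mu_k\|^2/2}}{\sum_j\pi_je^{-\|X_i-\mu_j\|^2/2}},\qquad \mathcal M(w)_k=\Big(\frac1N\sum_iw_{ik},\ \frac{\sum_iw_{ik}X_i}{\sum_iw_{ik}}\Big).$$
The EM map is $T(\theta)=\mathcal M(w(\theta))$, and the EM iterates are $\theta^{(t+1)}=T(\theta^{(t)})$.

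**Definition 1 (Transformer).** A layer acts on tokens $\mathbf h_1,\dots,\mathbf h_N\in\mathbb R^D$ by attention,
$$\mathbf h_i\mapsto\mathbf h_i+\sum_{m=1}^M\sum_{j=1}^N\frac{\exp\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle}{\sum_{j'}\exp\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_{j'}\rangle}\,\mathbf V_m\mathbf h_j,$$
followed by a token-wise MLP $\mathbf h\mapsto\mathbf h+\mathbf W_2(\mathbf W_1\mathbf h)_+$ with at most $D'$ hidden units. A transformer is a composition of layers. Its norm $B_\Theta$ is the largest value, over its layers, of
$$\max_m\big(\|\mathbf Q_m\|\vee\|\mathbf K_m\|\vee\|\mathbf V_m\|\big)+\|\mathbf W_1\|+\|\mathbf W_2\|.$$

### 2.2 The encoding and the readout

Both are taken from Chen et al. (2025). As there, we assume that $K$ divides $N$, discarding fewer than $K$ samples if necessary. Let $\kappa(i)\in[K]$ be congruent to $i$ modulo $K$. Given bounds $d\le d_0$ and $K\le K_0$, vectors are padded with zeros to length $d_0$ or $K_0$.

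A token has dimension $D=2d_0+5K_0+2$ and is divided into slots
$$(\mathtt x,\mathtt b,\mathtt m,\mathtt c,\mathtt w,\mathtt l,\mathtt p,1,\mathbf e_{\kappa(i)}),\qquad \mathtt x,\mathtt m\in\mathbb R^{d_0},\quad \mathtt b,\mathtt w,\mathtt l,\mathtt p\in\mathbb R^{K_0},\quad \mathtt c\in\mathbb R.$$

**Definition 2 (Encoding).** A sequence *encodes* $\theta$ if
$$\mathbf h_i=(X_i,\ b,\ \mu_{\kappa(i)},\ c_{\kappa(i)},\ 0,\ 0,\ p,\ 1,\ \mathbf e_{\kappa(i)})\qquad(i\in[N])$$
for some $b,p\in\mathbb R^{K_0}$ and $c\in\mathbb R^K$ such that
$$b_k-c_k/2=\log\pi_k-\|\mu_k\|^2/2\qquad(k\in[K]).$$

The input encodes $\theta^{(0)}$, with $b_k=\log\pi_k^{(0)}$, $c_k=\|\mu_k^{(0)}\|^2$ and $p=0$. For each $k$, the readout averages the slots $\mathtt p$ and $\mathtt m$ over the tokens with $\kappa(i)=k$. On a sequence of the above form it therefore returns $(p_k,\mu_k)_{k\in[K]}$. We write $\theta^{\mathtt{TF}}$ for the readout of the last layer.

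## 3 Theoretical understandings

### 3.1 Transformers track the EM algorithm

**Theorem 1 (Informal).** There is a two-layer block such that, for every well-separated and well-initialized task with $d\le d_0$, $K\le K_0$, bounded means and enough samples, the following holds with high probability. Repeating the block $L+1$ times approximates $L+1$ steps of EM, with an error bound independent of $L$. The output approaches $\theta^*$ geometrically, up to the statistical and approximation errors.

The formal version is Theorem A.1. Corollary A.1 gives the bound in the form stated by Chen et al.

**Remark 1.** Chen et al. fix a contraction rate $\beta$ and then take the separation constant $C\ge128$ large enough for it (their Remark F.4 and the proof of their Theorem F.4). We keep this order and make the dependence explicit. In particular, $C=128$ suffices for every $\beta\ge2^{-8}$.

### 3.2 Proof ideas

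Let $w$ and $w'$ be the responsibility vectors of one sample under two parameters. Each sums to one, so
$$w_k-w'_k=\sum_{j\ne k}(w_kw_j'-w_jw_k').\tag{1}$$
Each summand is small for two reasons. First, its two products have ratio close to one when the parameters are close. Second, at least one of $j,k$ is a wrong label for the sample. Both products are therefore exponentially small unless the noise has a large projection on one of a few directions.

Consequently, the Lipschitz constant of EM is controlled by a truncated second moment of one-dimensional projections of the noise. This quantity does not involve the current parameter, and it is convex in the direction. A net of fixed mesh suffices to bound it.

It remains to bound the error of one step started at $\theta^*$. There the responsibilities are the conditional probabilities of the labels. Jensen's inequality thus reduces the calculation to the case of observed labels.

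## 4 Conclusion and discussions

The estimation guarantee follows from two facts: sample EM contracts, and a two-layer block computes it up to rounding. Like the original theorem, this is a statement about the existence of weights and says nothing about training. The independent result of Chen et al. on tensor power iteration is not treated here. We have not optimized the numerical constants or the factor $K^2$ in the sample size condition (2). That condition already follows from the hypotheses of the original theorem.

# Appendix

**Organization of the Appendix.** Section A.1 states the results, Section A.2 builds the network, Section A.3 analyzes one iteration, and Section A.4 concludes. No result from the references is used in the proofs.

## A Formal statement of Theorem 1 and proofs

### A.1 Formal statement of Theorem 1

Put
$$\pi_{\min}=\min_k\pi^*_k,\qquad\rho=\frac{\max_k\pi_k^*}{\pi_{\min}},\qquad R=\min_{j\ne k}\|\mu_j^*-\mu_k^*\|,$$
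$$R_{\max}=\max_{j,k}\|\mu^*_j-\mu_k^*\|\vee\max_k\|\mu_k^*\|.$$
The initialization region is
$$\mathcal U=\big\{\theta:\ \|\mu_k-\mu_k^*\|\le R/16\ \text{ and }\ |\pi_k-\pi_k^*|\le\pi_k^*/2\ \text{ for all }k\big\}.$$
The assumption of Chen et al. reads as follows.

**(A1)** $R\ge C\sqrt{\log(\rho K)}$ and $\theta^{(0)}\in\mathcal U$.

Their size bounds involve $R_{\max}$, which serves as a common bound for all tasks handled by one network. We denote this common bound by $R_0$.

**Theorem A.1.** Fix $d_0\ge1$, $K_0\ge2$, $R_0\ge1$, $\varepsilon\in(0,1)$ and $L\ge0$. There is a $2(L+1)$-layer transformer, depending only on these numbers, with
$$D=2d_0+5K_0+2,\quad M=2,\quad D'=O\Big(\frac{K_0+d_0R_0}{\varepsilon}\Big),\quad\log B_\Theta=O\Big(\log\frac{d_0K_0R_0}{\varepsilon}\Big),$$
that has the following property. Consider any task with $d\le d_0$, $K\le K_0$ and $R_{\max}\le R_0$ that satisfies (A1) with $C=128$. Let $\delta\in(0,1)$ and $\Lambda=\log(2K3^{d+1}/\delta)$, and suppose that
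$$N\ge\frac{2^{20}K^2\Lambda}{\pi_{\min}},\qquad\varepsilon\le\frac1d\wedge\frac{\pi_{\min}}{32R_{\max}}.\tag{2}$$
Define
$$\gamma=e^{-R^2/2048}+\frac{2^{16}K^2\Lambda}{N\pi_{\min}},\qquad\eta=10\sqrt{\frac{\Lambda}{N\pi_{\min}}},\qquad\xi=\frac{4R_{\max}\varepsilon}{\pi_{\min}}.$$
Then, with probability at least $1-\delta$,
$$\|\theta^{\mathtt{TF}}-\theta^{(L+1)}\|_*\le2\xi,\qquad\|\theta^{(L+1)}-\theta^*\|_*\le\gamma^{L+1}+2\eta.$$

**Corollary A.1 (Theorem F.1 of Chen et al., 2025).** Fix $0<\delta,\beta<1$ and $1/2<a<1$. Consider any task with $d\le d_0$, $K\le K_0$ and $R_{\max}\le R_0$ that satisfies (A1) with $C=128\vee\sqrt{2048\log_2(1/\beta)}$. Put $\tilde C=288K^2(\sqrt d+2R_{\max}+\frac1{1-a})^2$, and suppose that
$$\mathcal E:=\frac{2^{10}}{(1-a)\pi_{\min}}\sqrt{\frac{Kd\log(\tilde CN/\delta)}{N}}+32\Big(\frac1{\pi_{\min}}+N\Big(R_{\max}+d+\sqrt{2d\log\tfrac{4N}{\delta}}\Big)\Big)\varepsilon<a(1-\beta).$$
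Then, with probability at least $1-\delta$, the transformer of Theorem A.1 satisfies
$$\|\theta^{\mathtt{TF}}-\theta^*\|_*\le a\beta^L+\frac{\mathcal E}{1-\beta}.$$
Its size obeys $D=O(d_0+K_0)$, $M=O(1)$, $D'\le\widetilde O(K_0R_0(R_0+d_0)/\varepsilon)$ and $\log B_\Theta\le\widetilde O(K_0R_0(R_0+d_0))$.

**Remark A.1.** The numbers $2^{10}$ and $32$ are values for the unspecified universal constants of the original statement. That statement also assumes $\varepsilon\le1/(100K_0)$ and a further inequality for the first iteration. Neither is needed here.

We record some consequences of the hypotheses of Theorem A.1. Since $\rho K\ge2$ and $\max_k\pi_k^*\ge1/K$,
$$R_{\max}\ge R\ge100,\qquad K\le\frac1{\pi_{\min}}\le\rho K\le e^{R^2/2^{14}},\qquad e^{-R^2/2048}\le2^{-8}.\tag{3}$$
Together with (2), this gives $\gamma,\eta,\xi\le1/8$. Also, every $\theta$ with $\|\theta-\theta^*\|_*\le1/2$ lies in $\mathcal U$.

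### A.2 Construction of the transformer

Let $g$ be the piecewise linear interpolant of $\log x$ at $\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon$. Let $q$ be the piecewise linear interpolant of $x^2$ at the multiples of $\varepsilon$ in $[-R_0-2,R_0+2]$. Extend both by constants beyond their extreme nodes. Then $q(0)=0$, and
$$|e^{g(x)}-x|\le\varepsilon\quad(0\le x\le1),\qquad 0\le q(x)-x^2\le\varepsilon^2/4\quad(|x|\le R_0+1).\tag{4}$$
The first bound holds because $x$ and $e^{g(x)}$ lie in a common interval $[j\varepsilon,(j+1)\varepsilon]$ with $j\ge0$. The second holds because $q(x)-x^2=(x-t)(t+\varepsilon-x)$ between consecutive nodes $t$ and $t+\varepsilon$.

**Lemma A.1.** There is a two-layer block, of the size stated in Theorem A.1, with the following property. Suppose that its input encodes $\theta$. Write $T(\theta)=(\pi_k^+,\mu_k^+)_k$, put $\hat w_{ik}=e^{g(w_{ik}(\theta))}$, and let $\hat\mu_k$ be the means of $\mathcal M(\hat w)$. Then the output has readout $(\pi_k^+,\hat\mu_k)_k$ and encodes $\hat T(\theta):=(\hat\pi_k,\hat\mu_k)_k$, where
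$$\hat\pi_k=\exp\Big(g(\pi_k^+)-\frac12\sum_{l=1}^d\big(q(\hat\mu_{kl})-\hat\mu_{kl}^2\big)\Big).\tag{5}$$

*Proof.* Each of $g$ and $q$ is a constant plus a linear combination of the functions $(x-t)_+$, one for each node $t$, with the changes of slope as coefficients. The constant coordinate of a token supplies the biases. Hence an MLP can add $g$ or $q$ of one coordinate to another. It can simultaneously erase coordinates, since $x-x_++(-x)_+=0$.

*First layer.* Use one head with query $(X_i,b,1)$, key $(\mu_{\kappa(j)},\mathbf e_{\kappa(j)},-c_{\kappa(j)}/2)$, and value $\mathbf e_{\kappa(j)}$ written to slot $\mathtt w$. If $\kappa(j)=k$, the score is
$$\langle X_i,\mu_k\rangle+b_k-c_k/2=\log\pi_k-\|X_i-\mu_k\|^2/2+\|X_i\|^2/2.$$
Every $k$ occurs equally often, so slot $\mathtt w$ of token $i$ receives exactly $(w_{ik}(\theta))_k$. The MLP writes $g(\mathtt w)$ to $\mathtt l$, coordinate by coordinate, and erases $\mathtt b,\mathtt m,\mathtt c,\mathtt p$.

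*Second layer.* One head has query $\mathbf e_{\kappa(i)}$, key equal to slot $\mathtt l$ of token $j$, and value $X_j$ written to $\mathtt m$. Its attention weights are proportional to $\hat w_{j\kappa(i)}$, so it writes $\hat\mu_{\kappa(i)}$. A second head has zero scores and averages slot $\mathtt w$ into $\mathtt p$, which gives $\pi^+$. The MLP writes $g(\mathtt p)$ to $\mathtt b$ and $\sum_{l\le d_0}q(\mathtt m_l)$ to $\mathtt c$, and erases $\mathtt w,\mathtt l$.

The padded coordinates of $\mathtt m$ contribute $q(0)=0$, and those of $\mathtt b$ and $\mathtt l$ never affect a score. Definition 2 now gives (5).

Each MLP has $O((K_0+d_0R_0)/\varepsilon)$ units, and all matrix entries are $O(R_0^2+1/\varepsilon)$. Bounding operator norms by Frobenius norms gives the bound on $B_\Theta$. ∎

### A.3 Convergence results for the EM algorithm

Throughout this section the hypotheses of Theorem A.1 are in force. For an array $w$, define
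$$S_k(w)=\frac1{N\pi_k^*}\sum_{i=1}^Nw_{ik}\,(1,\ X_i-\mu_k^*)-(1,0)\in\mathbb R\times\mathbb R^d,\qquad\|S(w)\|=\max_k\|S_k(w)\|.$$
We abbreviate $S(w(\theta))$ to $S(\theta)$.

If $S_k(w)=(s,v)$, then $\mathcal M(w)_k=\big(\pi_k^*(1+s),\ \mu_k^*+v/(1+s)\big)$. For $(s,v)$ and $(s',v')$ of norm at most $1/4$,
$$\Big\|\frac v{1+s}-\frac{v'}{1+s'}\Big\|\le\frac43\|v-v'\|+\frac49|s-s'|.$$
Hence, whenever $\|S(w)\|,\|S(w')\|\le1/4$,
$$\|\mathcal M(w)-\theta^*\|_*\le2\|S(w)\|,\qquad\|\mathcal M(w)-\mathcal M(w')\|_*\le2\|S(w)-S(w')\|.\tag{6}$$

#### A.3.1 Convergence results for empirical EM

The first lemma contains all the probability in the proof. Put $h(x)=(|x|-R/8)_+^2$.

**Lemma A.2.** With probability at least $1-\delta$, both of the following hold.

(a) $\|S(\theta^*)\|\le\eta/2$.

(b) For all $u_1,\dots,u_K$ in the unit ball of $\mathbb R^d$,
$$\frac1N\sum_{i=1}^Nh(\langle Z_i,u_{y_i}\rangle)\le\tau:=23e^{-R^2/512}+\frac{16K\Lambda}N.$$

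*Proof.* We use the standard volumetric net. Let $\mathcal V$ be a maximal set of unit vectors in $\mathbb R^{d+1}$ with pairwise distances greater than $1$. The balls of radius $1/2$ around its points are disjoint and lie in the ball of radius $3/2$, so $|\mathcal V|\le3^{d+1}$. By maximality, every unit vector has inner product at least $1/2$ with some point of $\mathcal V$. The convex hull of $2\mathcal V$ therefore contains the unit ball, and
$$\sup_{\|v\|\le1}f(v)\le\max_{v\in\mathcal V}f(2v)\qquad\text{for every convex }f.\tag{7}$$
Fix $k\in[K]$ and $v=(s,u)\in\mathcal V$. We prove two tail bounds.

*First bound.* Since $w_{ik}(\theta^*)=\mathbb P(y_i=k\mid X_i)$,
$$Y_i:=w_{ik}(\theta^*)\big(s+\langle X_i-\mu_k^*,u\rangle\big)=\mathbb E\big[\mathbf 1_{y_i=k}(s+\langle Z_i,u\rangle)\mid X_i\big].$$
Let $\lambda=\sqrt{\Lambda/(N\pi_k^*)}\le1$ and $x=\lambda s+\lambda^2\|u\|^2/2$. Then $|x|\le\lambda(|s|+(1-s^2)/2)\le\lambda$, so $e^x-1\le x+x^2\le\lambda s+\frac32\lambda^2$. By conditional Jensen,
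$$\mathbb Ee^{\lambda Y_i}\le1+\pi_k^*(e^x-1)\le\exp\big(\pi_k^*(\lambda s+\tfrac32\lambda^2)\big).$$
Now $N\pi_k^*\langle S_k(\theta^*),v\rangle=\sum_i(Y_i-\pi_k^*s)$. By independence and Markov's inequality,
$$\langle S_k(\theta^*),v\rangle\le\tfrac52\lambda\tag{8}$$
except with probability at most $e^{-\Lambda}$.

*Second bound.* Let $G\sim\mathcal N(0,1)$ and $t=R/16$. Since $\|u\|\le1$,
$$\mathbb Ee^{h(2\langle Z_i,u\rangle)/16}\le\mathbb Ee^{(|G|-t)_+^2/4}\le1+\frac2{\sqrt{2\pi}}\int_0^\infty e^{x^2/4-(x+t)^2/2}\,dx\le1+\sqrt2\,e^{-t^2/2}.$$
Thus $\mathbb E\exp\big(\mathbf 1_{y_i=k}\,h(2\langle Z_i,u\rangle)/16\big)\le\exp(\sqrt2\,\pi_k^*e^{-R^2/512})$. Markov's inequality gives
$$\sum_{i:\,y_i=k}h(2\langle Z_i,u\rangle)\le16\big(\sqrt2\,N\pi_k^*e^{-R^2/512}+\Lambda\big)\tag{9}$$
except with probability at most $e^{-\Lambda}$.

Since $2K|\mathcal V|e^{-\Lambda}\le\delta$, the bounds (8) and (9) hold for all $k$ and all $v\in\mathcal V$ with probability at least $1-\delta$. Applying (7) to $v\mapsto\langle S_k(\theta^*),v\rangle$ gives (a). Applying (7) to the convex function $(s,u)\mapsto\sum_{i:y_i=k}h(\langle Z_i,u\rangle)$ and summing over $k$ gives (b). ∎

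From now on we fix a sample satisfying (a) and (b). The rest of the proof is deterministic.

**Lemma A.3.** For all $\theta,\theta'\in\mathcal U$,
$$\|S(\theta)-S(\theta')\|\le\frac\gamma2\,\Delta,\qquad\text{where }\Delta=1\wedge\|\theta-\theta'\|_*.$$

*Proof.* Fix $j\ne k$ and a unit vector $(s,u)\in\mathbb R\times\mathbb R^d$. Consider one sample $X=\mu_y^*+Z$, with responsibility vectors $w$ and $w'$ under $\theta$ and $\theta'$. In view of (1), we bound
$$F=|w_kw_j'-w_jw_k'|\cdot|s+\langle X-\mu_k^*,u\rangle|.$$
Choose $m\in\{j,k\}$ to maximize $r=\|\mu_m^*-\mu_y^*\|$, breaking ties in favor of $k$. Since $j\ne k$, we have $m\ne y$ and $r\ge R$. Let $z$ be the largest value of $|\langle Z,e\rangle|$ over five vectors $e$, namely $u$ and the unit vectors along
$$\mu_j-\mu_j',\qquad\mu_k-\mu_k',\qquad\mu_m-\mu_y,\qquad\mu_m'-\mu_y'.$$
Take $e=0$ for a difference that vanishes. These five vectors are the same for all samples with the same label $y$. Put $\zeta=r\vee4z$, so that $\zeta\ge100$.

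*Step 1: extracting the factor $\Delta$.* The normalizing constants of the responsibilities cancel in the following ratio:
$$\log\frac{w_kw_j'}{w_jw_k'}=\psi_k-\psi_j,\qquad\psi_l=\log\frac{\pi_l}{\pi_l'}+\Big\langle X-\frac{\mu_l+\mu_l'}2,\ \mu_l-\mu_l'\Big\rangle.$$
For $l\in\{j,k\}$, both weights are at least $\pi_l^*/2$, and the midpoint $(\mu_l+\mu_l')/2$ lies within $r+R/16$ of $\mu_y^*$. Hence
$$|\psi_l|\le(2+z+r+R/16)\,\|\theta-\theta'\|_*\le\sqrt2\,\zeta\,\|\theta-\theta'\|_*.$$
Also $|s+\langle X-\mu_k^*,u\rangle|\le1+r+z\le\sqrt2\,\zeta$.

For positive numbers $A,B$ we have $|A-B|\le(A\vee B)(1\wedge|\log(A/B)|)$. Both $w_kw_j'$ and $w_jw_k'$ are at most $w_m\vee w_m'$. Therefore
$$F\le4\zeta^2(w_m\vee w_m')\,\Delta.\tag{10}$$

*Step 2: bounding the coefficient.* If $z>r/4$, then $\zeta=4z$ and $z\le2(z-R/8)$. So (10) gives $F\le256\,h(z)\Delta$.

If $z\le r/4$, then $\zeta=r$. Put $t=\|\mu_m-\mu_y\|\ge7r/8$. Then
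$$w_m\le\frac{w_m}{w_y}=\frac{\pi_m}{\pi_y}e^{\langle X-\mu_y,\,\mu_m-\mu_y\rangle-t^2/2}\le3\rho\,e^{t(z+R/16-t/2)}\le3\rho\,e^{-tr/8}\le3\rho\,e^{-r^2/10}.$$
The same bound holds for $w'_m$. By (3), $\rho\le e^{r^2/2^{14}}$ and $12r^2\le e^{r^2/100}$. So (10) gives $F\le12\rho r^2e^{-r^2/10}\Delta\le e^{-R^2/512}\Delta$.

In both cases,
$$F\le\big(e^{-R^2/512}+256\,h(z)\big)\Delta.$$

*Step 3: averaging.* Bound $h(z)$ by the sum of the five values $h(\langle Z,e\rangle)$, and apply Lemma A.2(b) to each. The average of $F$ over the sample is at most
$$\big(e^{-R^2/512}+1280\,\tau\big)\Delta\le2^{15}\Big(e^{-R^2/512}+\frac{K\Lambda}N\Big)\Delta.$$
Sum over $j\ne k$ using (1), divide by $\pi_k^*$, and take the supremum over $(s,u)$. This yields
$$\|S_k(\theta)-S_k(\theta')\|\le\frac12\Big(\frac{2^{16}K}{\pi_{\min}}e^{-R^2/512}+\frac{2^{16}K^2\Lambda}{N\pi_{\min}}\Big)\Delta.$$
Finally, (3) gives $2^{16}K/\pi_{\min}\le(\rho K)^{18}\le e^{18R^2/2^{14}}$. The first term in the parentheses is thus at most $e^{-14R^2/2^{14}}\le e^{-R^2/2048}$. ∎

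Lemma A.3 with $\theta'=\theta^*$, together with Lemma A.2(a), shows that $\|S(\theta)\|\le(\gamma+\eta)/2\le1/8$ on $\mathcal U$. So (6) applies, and for all $\theta,\theta'\in\mathcal U$,
$$\|T(\theta)-T(\theta')\|_*\le\gamma\big(1\wedge\|\theta-\theta'\|_*\big),\qquad\|T(\theta^*)-\theta^*\|_*\le\eta.\tag{11}$$
In particular, $\|T(\theta)-\theta^*\|_*\le1/4$, and $T$ maps $\mathcal U$ into itself.

#### A.3.2 Convergence results for transformer-based EM

**Lemma A.4.** If the input of the block encodes $\theta\in\mathcal U$, then both $\hat T(\theta)$ and the readout are within $\xi$ of $T(\theta)$ in the norm $\|\cdot\|_*$. In particular, $\hat T(\theta)\in\mathcal U$.

*Proof.* By (4), $|\hat w_{ik}-w_{ik}(\theta)|\le\varepsilon$. Using $|x|\le R/8+1+h(x)$, Lemma A.2(b) and $\tau\le1$, we obtain
$$\|S(\hat w)-S(\theta)\|\le\frac{\varepsilon}{\pi_{\min}}\sup_{\|u\|\le1}\frac1N\sum_i\big(1+R_{\max}+|\langle Z_i,u\rangle|\big)\le\frac{\varepsilon\,(3+R_{\max}+R/8)}{\pi_{\min}}\le\frac\xi2.$$
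Thus $\|S(\hat w)\|\le1/4$, and (6) gives $\|\hat\mu_k-\mu_k^+\|\le\xi$. This proves the claim for the readout.

It follows that $\|\hat\mu_k\|\le R_0+1$. By (4) and (5), $\hat\pi_k$ equals $e^{g(\pi_k^+)}$ times a factor in $[1-d\varepsilon^2/8,\,1]$. Since $\pi_k^+\le1$ and $d\varepsilon\le1$,
$$|\hat\pi_k-\pi_k^+|\le\varepsilon+d\varepsilon^2/8\le2\varepsilon\le\xi\pi_k^*.$$
This proves the claim for $\hat T(\theta)$. Finally, $\|\hat T(\theta)-\theta^*\|_*\le1/4+\xi\le1/2$, so $\hat T(\theta)\in\mathcal U$. ∎

### A.4 Proofs of Theorem A.1 and Corollary A.1

*Proof of Theorem A.1.* Stack $L+1$ copies of the block of Lemma A.1, and work on the event of Lemma A.2. After $t$ blocks the tokens encode $\hat\theta^{(t)}=\hat T^{\,t}(\theta^{(0)})$. All $\theta^{(t)}$ and $\hat\theta^{(t)}$ lie in $\mathcal U$.

By (11),
$$\|\theta^{(t+1)}-\theta^*\|_*\le\gamma\big(1\wedge\|\theta^{(t)}-\theta^*\|_*\big)+\eta.$$
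Induction gives $\|\theta^{(t)}-\theta^*\|_*\le\gamma^t+2\eta$ for all $t\ge1$.

By (11) and Lemma A.4,
$$\|\hat\theta^{(t+1)}-\theta^{(t+1)}\|_*\le\gamma\,\|\hat\theta^{(t)}-\theta^{(t)}\|_*+\xi.$$
This distance starts at zero, so it never exceeds $2\xi$. The readout of the last block is within $\xi$ of $T(\hat\theta^{(L)})$. Hence $\|\theta^{\mathtt{TF}}-\theta^{(L+1)}\|_*\le\xi+2\gamma\xi\le2\xi$. ∎

*Proof of Corollary A.1.* Put $\nu=\pi_{\min}^{-1}\sqrt{Kd\log(\tilde CN/\delta)/N}$. The hypothesis gives
$$2^{10}\nu+32N(R_{\max}+d)\varepsilon\le\mathcal E<1.\tag{12}$$
Since $\Lambda\le d\log(18K/\delta)\le d\log(\tilde CN/\delta)$ and $K\le1/\pi_{\min}$,
$$\frac{K^2\Lambda}{N\pi_{\min}}\le\nu^2\le2^{-20}.$$
This is the first condition in (2). It implies $N\ge1/\pi_{\min}$, so (12) gives the second condition. Thus Theorem A.1 applies.

Let $\gamma_0=e^{-R^2/2048}$. Since $R^2\ge C^2\log2$, the choice of $C$ gives $\gamma_0\le\beta\wedge2^{-8}$, and so $\gamma_0^{L+1}\le a\beta^L$. The map $x\mapsto x^{L+1}$ is $1$-Lipschitz on $[0,1/2]$, so
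$$\gamma^{L+1}\le\gamma_0^{L+1}+2^{16}\nu^2\le a\beta^L+64\nu.$$
Moreover, $\eta\le10\nu$ and $\xi\le4NR_{\max}\varepsilon$. Theorem A.1 and (12) now yield
$$\|\theta^{\mathtt{TF}}-\theta^*\|_*\le a\beta^L+84\nu+8NR_{\max}\varepsilon\le a\beta^L+\mathcal E\le a\beta^L+\frac{\mathcal E}{1-\beta}.$$
The size bounds follow from those of Theorem A.1. ∎
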